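# The Dimension Needed for Exact Linear Graph Embedding: A Tight Lower Bound for Graphs of Large Girth

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear graph embedding with one vector per node and no bias term fits a graph exactly if inner products are positive on edges and strictly negative on non-edges. A result of Gao, Zhang, Peng and Parameswaran implies that $n-1$ dimensions suffice for every graph on $n$ nodes. We determine how far this can be improved for graphs of large girth. (a) For every $\varepsilon>0$ and every graph whose girth is large enough in terms of $\varepsilon$ alone, the least dimension lies between $(1-\varepsilon)(n-\nu)-1$ and $n-\nu$, where $\nu$ is the matching number. No assumption on degrees is needed. (b) With high probability, the least dimension is $(1/2+o(1))n$ for random regular graphs of any fixed degree $d\ge3$, and for Erdős–Rényi graphs whose average degree tends to infinity and is $n^{o(1)}$. (c) For large $d$, fitting the labels on a $d$-regular training graph can require $(1/2-\varepsilon)d$ dimensions even when its clique number is at most $d^{1-c}$, where $c=c(\varepsilon)>0$.

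## 1 Introduction

Linear graph embedding assigns a vector to each node and predicts an edge when the inner product of two vectors is positive. Training uses observed edges as positive examples and sampled non-edges as negative examples. A basic question about this model is how many dimensions it needs to fit its training data.

Gao et al. (2018, Claim 1) showed that if the labeled pairs form a $d$-regular graph, then $d$ dimensions fit every labeling. We call this the *degree bound*. They used it to argue that the dimension constraint cannot explain generalization on sparse data. The bound is attained by a clique of $d+1$ nodes with negative labels, and one might expect far fewer dimensions to suffice when such cliques are absent.

We study the limit in which every non-edge of a graph $G$ has been sampled. The negative cliques are then the independent sets of $G$. We prove that *for graphs of large girth, the required dimension is determined by the matching number*, however small the independent sets are:

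- As the girth tends to infinity, the least dimension is $(1-o(1))(n-\nu(G))$, up to an additive $1$ and uniformly over all degree sequences. The lower bound uses only the negative examples.
- Random $d$-regular graphs of fixed degree $d\geq 3$ therefore need $(1/2+o(1))n$ dimensions. The best published lower bound we know for these graphs comes from independent sets and has order $n\log d/d$.
- For large $d$, forbidding cliques with more than $\omega$ nodes cannot lower the degree bound below $(1-\varepsilon)(d+\omega)/2$, for any $\omega$ between $d^{1-c(\varepsilon)}$ and $d+1$.

### Paper Outline

Section 2 defines the problem and reviews known bounds. Section 3 states the main theorem and its consequences for random graphs. Section 4 applies it to the degree bound. Section 5 discusses the scope of the results, and Section 6 concludes. The appendix covers other related work and contains all proofs.

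## 2 Preliminaries

### 2.1 The Exact Fitting Problem

Let $G=(V,E)$ be a simple undirected graph with $n$ nodes, matching number $\nu(G)$ and independence number $\alpha(G)$. Its girth is the length of its shortest cycle, and is infinite for a forest. Let $\dim(G)$ be the least $D$ for which some $\mathbf x:V\to\mathbb R^D$ satisfies, for all $u\ne v$,

$$\mathbf x_u^T\mathbf x_v>0\ \text{ if } uv\in E,\qquad \mathbf x_u^T\mathbf x_v<0\ \text{ if } uv\notin E .$$

By rescaling, this is equivalent to the unit margin required by Gao et al. Let $\dim_-(G)$ be the least $D$ when only the second condition is imposed.

### 2.2 The Known Bounds

At most $D+1$ vectors in $\mathbb R^D$ have pairwise negative inner products (Rankin, 1955). Together with the degree bound for the complete training graph, this gives

$$\alpha(G)-1\le\dim_-(G)\le\dim(G)\le n-1 .$$

Lee et al. (2024) prove a lower bound of the same kind using induced stars. Such bounds can be far from linear, since graphs of any fixed girth can have $\alpha(G)\le n^{1-c}$ (Erdős, 1959).

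More is known when non-edges must have inner product exactly zero. Nonzero vectors representing a triangle-free graph then span at least $n/2$ dimensions (Rosenfeld, 1991; Deaett, 2011). This statement is false for negative inner products at every fixed girth, as Claim 1 below shows. Our main theorem implies that it becomes true in the limit of large girth.

## 3 The Role of the Matching Number

### 3.1 Graphs of Large Girth

**Theorem 1** (Dimension of Exact Fitting). *For every $\varepsilon>0$ there is $g$ such that every graph $G$ with $n$ nodes and girth at least $g$ satisfies*

$$(1-\varepsilon)\big(n-\nu(G)\big)-1\ \le\ \dim_-(G)\ \le\ \dim(G)\ \le\ n-\nu(G).$$

*The upper bound needs only girth at least $5$.*

The upper bound lets the two ends of each matching edge share a coordinate. The lower bound says that essentially no further saving is possible.

The proof starts from the fact that a graph of large girth looks bipartite on small sets of nodes. It therefore appears, locally, to have an independent set of size about $n-\nu$. We show that the rank of a Gram matrix is almost as large as if this set existed.

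The difficulty is that the negative inner products may be arbitrarily small. If $G$ has a perfect matching, placing the matched pairs at the vectors $\pm\mathbf e_i$ makes all non-edges non-positive in only $\lceil n/4\rceil$ dimensions. So half of the bound depends on strictness, and a trace estimate for the normalized Gram matrix cannot detect that half. We recover it with a local Gram–Schmidt procedure in random order.

The error term in Theorem 1 cannot be removed at any fixed girth.

**Claim 1.** *Let $g\ge7$ with $g\equiv3\pmod4$, and let $G$ be a disjoint union of cycles of length $g$. Then $\dim(G)\le \frac n2-\frac n{2g}$, whereas $n-\nu(G)=\frac n2+\frac n{2g}$.*

### 3.2 Random Graphs

Theorem 1 tolerates a small number of short cycles, so it applies to the standard sparse random models.

**Theorem 2** (Sparse Random Graphs). *The following hold with probability tending to $1$ as $n\to\infty$.*

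1. *If $G$ is a uniformly random $d$-regular graph with $d\ge3$ fixed, then $\dim(G)$ and $\dim_-(G)$ both equal $(1/2+o(1))n$.*
2. *If $G\sim G(n,d/n)$ with $d\le n^{o(1)}$, then both equal $n-\nu(G)+o(n)$. If also $d\to\infty$, this is $(1/2+o(1))n$.*
3. *If $G\sim G(n,d/n)$ with $d\ge n^\gamma$ for a fixed $\gamma>0$, then $\dim_-(G)\le(1/2-c)n$ for some $c=c(\gamma)>0$.*

Part 3 shows that the degree range $n^{o(1)}$ in part 2 is optimal for $\dim_-$.

## 4 Limits on Improving the Degree Bound

We now return to the setting of Gao et al., in which the labeled pairs form a $d$-regular graph.

**Theorem 3** (Degree Bound without Large Cliques). *For every $\varepsilon\in(0,1)$ there is $c\in(0,1)$ with the following property. For all sufficiently large $d$ and all $\omega$ with $d^{1-c}\le\omega\le d+1$, there is a $d$-regular graph with clique number at most $\omega$ on which fitting the label $-1$ on every edge requires dimension at least*

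$$(1-\varepsilon)\frac{d+\omega}{2}.$$

A proper coloring with $\chi$ colors fits negative labels in $\chi-1$ dimensions, by sending the colors to the vertices of a regular simplex. Reed (1998) conjectured that $\chi\le\lceil(d+1+\omega)/2\rceil$. Under that conjecture, Theorem 3 is asymptotically optimal for negative labels throughout its range.

## 5 Discussion

Our results concern exact fitting and do not bound test error. They show that the capacity found by Gao et al. depends on negative examples being scarce. On a random cubic graph with a bounded number of negative examples per node, a bounded number of dimensions suffices. Once all non-edges are included, the requirement is about $n/2$.

The use of one vector per node is essential. With separate left and right vectors, every graph of maximum degree $d$ can be fitted in $2d+1$ dimensions (Alon et al., 1985; Chanpuriya et al., 2020). Theorem 2 gives the asymptotic cost of tying the two vectors together.

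Our proof uses compactness and gives no explicit value of $g(\varepsilon)$. Claim 1 forces $g=\Omega(1/\varepsilon)$, and we do not know whether this order is sufficient.

## 6 Conclusion

For graphs of large girth, exact linear graph embedding needs asymptotically $n-\nu$ dimensions, and a construction from a maximum matching attains this. On random regular graphs of fixed degree, the general bound $n-1$ can thus be improved by a factor of two and asymptotically no further.

## Appendix

### Other Related Works

Seshadhri et al. (2020) prove an $\Omega(n/\log^2n)$ dimension bound for dot product models of sparse graphs with many triangles. Kwan and Wigderson (2024) show that every weighted adjacency matrix of a graph of girth at least five has at least $n/4$ nonnegative eigenvalues. They also face entries of very different scales, which they handle by matrix scaling. Their matrices vanish on non-edges, while ours are dense.

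Several ingredients below have earlier sources.

- Local selections are Sherali–Adams solutions. Solutions on graphs of large girth go back to Fernandez de la Vega and Kenyon-Mathieu (2007) and Charikar et al. (2009). Lemma 1 is a version without degree assumptions, and repairs local distributions by adding noise as in Raghavendra and Steurer (2009).
- The tree inequality in Lemma 4 is a weighted form of a theorem of Sidorenko (1994).
- In Lemma 6, semicontinuity of rank is the easy half of the approximation argument of Lück (1994). Deleting a few indices and counting closed walks follows Jiang et al. (2021). Related approximate inequalities for Sherali–Adams solutions are studied by Kothari and Lin (2026).

### Proof of Theorem 1: Upper Bound

Take a maximum matching and partition $V$ into $n-\nu$ parts, each a matched pair or an unmatched node. Since the girth is at least $5$, at most one edge joins any two parts. Let $i(v)$ be the part containing $v$. For $j\ne i(v)$, put $p_{vj}=1$ if $v$ has a neighbor in part $j$, and $p_{vj}=-2$ otherwise. Define

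$$\mathbf x_v=\mathbf e_{i(v)}+\eta\sum_{j\ne i(v)}p_{vj}\mathbf e_j .$$

Within a part, inner products are $1+O(\eta^2)$. Across parts,
$$\mathbf x_u^T\mathbf x_v=\eta\,(p_{u,i(v)}+p_{v,i(u)})+O(\eta^2).$$
The sum in parentheses is $2$ if $uv\in E$ and at most $-1$ otherwise. A small $\eta>0$ gives all the required signs. ∎

### Proof of Theorem 1: Lower Bound

A **$k$-local selection** on a finite set $X$ assigns to each $S\subseteq X$ with $|S|\le k$ a probability distribution $\mu_S$ on subsets of $S$. These must be consistent: if $I\sim\mu_S$ and $T\subseteq S$, then $I\cap T\sim\mu_T$.

Let $\xi_v$ indicate that $v$ is selected. Every monomial of degree at most $k$ in these indicators has a well-defined expectation, and we write $\widetilde{\mathbb E}$ for the linear extension to polynomials. The **size** of the selection is $\sum_v\widetilde{\mathbb E}\xi_v$. A selection on $V$ is **independent** if every $\mu_S$ is supported on independent sets of $G$.

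Step 1 constructs an independent local selection of size about $n-\nu$. Steps 2–4 turn it into a local selection of almost orthogonal vectors. Step 5 deduces a rank bound.

#### Step 1: A large independent local selection

**Lemma 1.** *For all $k\geq 1$ and $\eta\in(0,1)$, every graph of sufficiently large girth has an independent $k$-local selection of size at least $(1-\eta)(n-\nu)$.*

*Proof.* Put $\beta=1/(3k)$ and choose an integer $R\ge4k^22^k/(\eta\beta^k)$. Let the girth be at least $g>\max(3\cdot2^R,2/\eta)$.

For $T\subseteq V$, let $m_0(T)=\beta^{|T|}$ if $T$ is independent, and $m_0(T)=0$ otherwise. For $1\le i\le R$, join two nodes of $T$ when their distance in $G$ is at most $2^i$. If all joined pairs have even distance, let $m_i(T)=2^{-c}$, where $c$ is the number of resulting components. Otherwise let $m_i(T)=0$. For $A\subseteq S$ with $|S|\le k$, define

$$\mu^i_S(A)=\sum_{A\subseteq T\subseteq S}(-1)^{|T\setminus A|}m_i(T).$$

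By Möbius inversion, $\mu_S^i$ is the unique signed measure giving total mass $m_i(T)$ to the supersets of each $T\subseteq S$. Hence these measures have total mass $1$ and are consistent. They vanish on sets containing an edge. For independent $A$,
$$\mu_S^0(A)\ge\beta^{|A|}\big(2-(1+\beta)^k\big)\ge\beta^k/2 .$$

Fix $S$. For all but at most $k^2$ values of $i\ge1$, no distance within $S$ lies in $(2^i,2^{i+1}]$. For such $i$, being at distance at most $2^i$ is an equivalence relation on $S$. The three distances of any triple in one class have even sum, since otherwise $G$ has an odd cycle of length at most $3\cdot2^R$. So parity splits each class into two sides, one possibly empty. Choosing a uniformly random side of each class independently gives a set containing $T$ with probability $m_i(T)$. Thus $\mu_S^i\ge0$. For the remaining $i$ we have $|\mu^i_S(A)|\le2^k$.

By the choice of $R$, the mixture
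$$\mu=\frac\eta2\mu^0+\Big(1-\frac\eta2\Big)\frac1R\sum_{i=1}^R\mu^i$$
is nonnegative. It is an independent $k$-local selection that contains each node with probability at least $(1-\eta/2)/2$.

We use two standard facts about the fractional matching number $\nu^*$ (Schrijver, 2003). First, there is a fractional vertex cover $f:V\to\{0,\frac12,1\}$ of weight $\nu^*$. Second, some maximum fractional matching consists of vertex-disjoint edges of weight $1$ and odd cycles with edge weights $\frac12$. The second fact gives $\nu^*\le\nu+n/(2g)$.

Select every node with $f=0$, no node with $f=1$, and the nodes with $f=\frac12$ according to $\mu$. This selection is independent, since neighbors of nodes with $f=0$ have $f=1$. As $n\le2(n-\nu)$, its size is at least
$$(1-\eta/2)(n-\nu^*)\ge(1-\eta/2)(1-1/g)(n-\nu)\ge(1-\eta)(n-\nu).\qquad∎$$

#### Step 2: Residuals in random order

Take an embedding in dimension $\dim_-(G)$ that is negative on non-edges, and append the same small positive coordinate to every vector. The new vectors lie in dimension $\dim_-(G)+1$ and satisfy:

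> **(P)** Distinct non-adjacent nodes have $\mathbf x_u^T\mathbf x_v\le0$, and no nontrivial nonnegative combination of the $\mathbf x_v$ is zero.

We assume (P) in Lemmas 2–5. Suppose $v\notin B$ and $B\cup\{v\}$ is independent. Consider the component of $\mathbf x_v$ orthogonal to $\operatorname{span}\{\mathbf x_u:u\in B\}$. Let $\rho(v,B)$ be its squared length, and let $\mathbf y(v,B)$ be the unit vector in its direction.

**Lemma 2.** *The Gram matrix $K_A$ of an independent set $A$ is positive definite, and $K_A^{-1}$ is entrywise nonnegative. Moreover:*

1. *$\rho(v,B)=1/(K_{B\cup\{v\}}^{-1})_{vv}$, and $\mathbf y(v,B)$ is a nonnegative combination of the $\mathbf x_u$ with $u\in B\cup\{v\}$.*
2. *If $w\ne v$ and $B\cup\{v,w\}$ is independent, then $\mathbf y(v,B)^T\mathbf x_w\le0$.*
3. *If $B\subseteq B'$, then $\big(\mathbf y(v,B)^T\mathbf y(v,B')\big)^2=\rho(v,B')/\rho(v,B)$.*

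*Proof.* Suppose $\sum_{u\in A}a_u\mathbf x_u=0$, and put $\mathbf w=\sum a_u^+\mathbf x_u=\sum a_u^-\mathbf x_u$. The two sums have disjoint supports, so $\|\mathbf w\|^2\le0$. By (P), all $a_u$ vanish, and $K_A$ is positive definite.

Write $K_A=\lambda(\mathrm{Id}-Q)$, where $\lambda$ is the largest eigenvalue. Then $Q$ is entrywise nonnegative with spectrum in $[0,1)$. Hence $K_A^{-1}=\lambda^{-1}\sum_{j\geq0}Q^j$ is nonnegative.

For $A=B\cup\{v\}$, the orthogonal component is $\sum_u(K_A^{-1})_{vu}\mathbf x_u/(K_A^{-1})_{vv}$, which proves part 1. In part 2 the inner product is zero if $w\in B$, and otherwise is non-positive by part 1. Part 3 holds because the component for $B'$ is an orthogonal projection of the component for $B$. ∎

The next lemma says that a residual changes direction substantially only a few times, however ill-conditioned the vectors are.

**Lemma 3.** *Let $A\cup\{v\}$ be independent with $v\notin A$, and let $A_0\subseteq\dots\subseteq A_J\subseteq A$. Let $R$ contain each element of $A$ independently with probability $t<1$. Then*

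$$\mathbb E\sum_{j=0}^{J-1}\left(1-\frac{\rho(v,A_{j+1}\cap R)}{\rho(v,A_j\cap R)}\right)\le\frac t{1-t}.$$

*Proof.* Let $K=K_{A\cup\{v\}}$. The vector $\phi=K^{-1}\mathbf 1$ is positive by Lemma 2. Replacing $\mathbf x_u$ by $\phi_u\mathbf x_u$ preserves the ratios in the statement and makes all row sums of $K$ positive. The numbers $-K_{uw}/K_{uu}$, for $u\ne w$, are then transition probabilities of a Markov chain, which dies with the remaining probability. Start this chain at $v$, independently of $R$.

For $B\subseteq A$, let $h(B)$ be the expected number of visits to $v$, including time zero, before the chain dies or leaves $B\cup\{v\}$. Summing powers of the restricted transition matrix gives
$$h(B)=K_{vv}\,(K_{B\cup\{v\}}^{-1})_{vv}=K_{vv}/\rho(v,B).$$

For $B\subseteq B'$, let $\pi$ be the probability that the first exit from $B\cup\{v\}$ lands in $B'\setminus B$. From any state, the expected number of visits to $v$ before leaving $B'\cup\{v\}$ is at most $h(B')$. Therefore $h(B')-h(B)\le\pi h(B')$, that is,
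$$1-\rho(v,B')/\rho(v,B)\le\pi .$$

Given $R$, the $j$th summand is thus at most the probability of visiting $A_{j+1}\setminus A_j$ before leaving $R\cup\{v\}$. These sets are disjoint. So the expected sum is at most $\mathbb EZ$, where $Z$ counts the distinct nodes of $A$ visited before leaving $R\cup\{v\}$. The event $Z\ge s$ requires the first $s$ distinct nodes of $A$ on the trajectory to lie in $R$. Conditioning on the trajectory gives $\Pr(Z\ge s)\le t^s$, and summing over $s\geq1$ finishes the proof. ∎

#### Step 3: Sparse families

A family $(\mathbf y_c)_{c\in\mathcal C}$ of unit vectors is **$L$-sparse** if there are supports $S_c\subseteq V$ such that:

- $\mathbf y_c$ is a nonnegative combination of the $\mathbf x_v$ with $v\in S_c$;
- every support has at most $L$ nodes, and every node lies in at most $L$ supports.

If $\mathbf y_c^T\mathbf y_{c'}>0$, then by (P) some node of $S_c$ is equal or adjacent to some node of $S_{c'}$. For a matrix $M$, let $\overline M$ denote its entrywise absolute value.

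**Lemma 4.** *Let $G$ have girth at least $5$, and let $M$ be the Gram matrix of an $L$-sparse family with $N$ members.*

1. *For every unit vector $\mathbf z$ and $\delta>0$, at most $4L^7/\delta^4$ members satisfy $\mathbf z^T\mathbf y_c<-\delta$.*
2. *If $r\ge3$ is odd and the girth exceeds $r+1$, then $\operatorname{tr}\overline M^{\,j}\le(16L^2)^{4j}N$ for all $j\le r$.*

*Proof of part 1.* Suppose there are $s$ such members. The union $U$ of their supports has at most $sL$ nodes. In the graph induced on $U$, two nodes are joined by at most one path of length at most two. So the squared degrees sum to at most $|U|^2$, and the degrees sum to at most $|U|^{3/2}$. At most $2(sL)^{3/2}$ ordered pairs in $U$ are therefore equal or adjacent. Summing the $s$ vectors gives
$$s^2\delta^2\le\Big\|\sum_c\mathbf y_c\Big\|^2\le2L^2(sL)^{3/2},$$
which rearranges to the claim.

*Proof of part 2.* Write $\|X\|_q=(N^{-1}\sum_i\sigma_i(X)^q)^{1/q}$ for the normalized Schatten norm. Let $P$ be the entrywise positive part of $M$, so that $\overline M=2P-M\preceq2P$. Since $r$ is odd and $\operatorname{tr}\overline M^{\,r}\ge0$, the positive eigenvalues of $\overline M$ contribute at least half of $\sum_i|\lambda_i(\overline M)|^r$. Monotonicity of eigenvalues then gives

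$$\|\overline M\|_r\le4\|P\|_r.\tag{1}$$

The incidence graph between $\mathcal C$ and $V$ is bipartite with maximum degree at most $L$, so it is a union of $L$ matchings. View these as injective partial maps $f_1,\dots,f_L:\mathcal C\to V$. Assign each nonzero entry $P_{cc'}$ to one pair $(i,i')$ for which $f_i(c)$ and $f_{i'}(c')$ are equal or adjacent, and record which case holds. This splits $P$ into at most $2L^2$ matrices $B$. The bipartite graph of nonzero entries of each $B$ is either a matching or a subgraph of the bipartite double cover of $G$. Hence it has no cycle of length at most $q:=r+1=2h$.

Fix such a $B$. Put $W=\begin{pmatrix}0&B\\B^T&0\end{pmatrix}$ and $s_a=\sum_bW_{ab}^2$. A closed walk of length $q$ in the support of $W$ traverses a tree. Record whether each step moves away from or toward the start. This represents the walk as the image of the contour of a rooted plane tree $T$ with $h$ edges, and there are at most $2^q$ such trees. For each $T$,

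$$\sum_{\varphi}\prod_{uv\in E(T)}W_{\varphi(u)\varphi(v)}^2\le\sum_as_a^h,\tag{2}$$

where $\varphi$ ranges over maps from $V(T)$ to the indices of $W$. To prove (2), let $(X_u)$ be the $T$-indexed Markov chain with transitions $W_{ab}^2/s_a$ and stationary marginals proportional to $s_a$. The left side equals $(\sum_as_a)\,\mathbb E\prod_us_{X_u}^{\deg(u)-1}$. The exponents sum to $h-1$, so Hölder's inequality gives (2).

Let $\ell_c^2=(M^2)_{cc}$. Both copies $a$ of an index $c$ have $s_a\le\ell_c^2$. Therefore
$$2N\|B\|_q^q=\operatorname{tr}W^q\le2^{q+1}\sum_c\ell_c^q .$$
Summing over the pieces $B$ gives

$$\|P\|_r\le\|P\|_q\le4L^2\Big(N^{-1}\sum_c\ell_c^q\Big)^{1/q}.\tag{3}$$

Let $\sigma_c$ be the spectral measure of $M$ at coordinate $c$. Since $M\succeq0$ and $M_{cc}=1$, the measure $\lambda\,d\sigma_c(\lambda)$ is a probability measure. Jensen's inequality gives $\ell_c^{2r-2}\le(M^r)_{cc}$. Also $q\le2r-2$ and $1\le\|M\|_r\le\|\overline M\|_r$. Combining these facts with (1) and (3),
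$$\|\overline M\|_r\le16L^2\|M\|_r^{r/(2r-2)}\le16L^2\|\overline M\|_r^{3/4}.$$
Hence $\|\overline M\|_j\le\|\overline M\|_r\le(16L^2)^4$ for $1\le j\le r$. ∎

#### Step 4: Local Gram–Schmidt

Call a local selection on a family of unit vectors **$\delta$-good** if any two distinct members that are selected together with positive probability have inner product in $[-\delta,0]$.

**Lemma 5.** *For all $\delta,\eta>0$ there is $L$ with the following property. Suppose $G$ has girth at least $5$ and an independent $k$-local selection of size $m$, where $k\ge2L$. Then some $L$-sparse family with at most $Ln$ members has a $\delta$-good $\lfloor k/L\rfloor$-local selection of size at least $m-\eta n$.*

*Proof.* We first define deterministic, increasing neighborhoods $\Gamma_j(v)$, with $u\in\Gamma_j(v)$ if and only if $v\in\Gamma_j(u)$. Start with $\Gamma_0(v)=\{v\}$.

Given $\Gamma_j$, let $\mathcal C_j$ consist of all pairs $(v,B)$ with $B\subseteq\Gamma_j(v)\setminus\{v\}$ and $B\cup\{v\}$ independent. The pair $(v,B)$ carries the vector $\mathbf y(v,B)$. Call $u$ and $v$ *linked* if $u\in\Gamma_j(v)$, or if $\mathbf y(u,B)^T\mathbf y(v,B')<-\delta$ for some $(u,B),(v,B')\in\mathcal C_j$. Let $\Gamma_{j+1}(v)$ be the set of nodes within two links of $v$.

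If all $|\Gamma_j(v)|\le w_j$, then $\mathcal C_j$ is $L_j$-sparse with $L_j=w_j2^{w_j}$. By Lemma 4(1), we may take $w_0=1$ and
$$w_{j+1}=\big\lceil w_j+2^{w_j}\cdot4L_j^7/\delta^4\big\rceil^2 .$$
These numbers do not depend on $G$. Choose $J$ with $\ln(1+J)/J\le\eta\delta^2$, and set $L=L_J$.

Give the nodes independent uniform times $t_v\in[0,1]$, and let $I$ denote the locally selected independent set. For $v\in I$ define
$$B_j(v)=\{u\in\Gamma_j(v)\cap I:t_u<t_v\},\qquad e_j(v)=1-\frac{\rho(v,B_{j+1}(v))}{\rho(v,B_j(v))}.$$
For $v\notin I$ put $e_j(v)=0$. When $j<J$, these quantities depend only on the times and on $I\cap\Gamma_J(v)$, so their distributions are well defined. Condition on $I\cap\Gamma_J(v)$ and on $t_v=t$, and apply Lemma 3. Since $0\le e_j(v)\le1$,

$$\sum_{j<J}\mathbb Ee_j(v)\le\int_0^1\min\Big(J,\frac t{1-t}\Big)\,dt=\ln(1+J).$$

So some $j<J$ has $\sum_v\mathbb Ee_j(v)\le\eta\delta^2n$. Fix this $j$ and use the family $\mathcal C_j$. Select $(v,B)$ exactly when
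$$v\in I,\qquad B=B_j(v),\qquad e_j(v)\le\delta^2 .$$
Each decision inspects at most $w_J\le L$ nodes, so this is a $\lfloor k/L\rfloor$-local selection. By Markov's inequality its size is at least $m-\eta n$.

Two distinct members selected together belong to distinct nodes $u,v$, say with $t_u<t_v$. Write $\mathbf y_u,\mathbf y_v$ for their vectors. The support of $\mathbf y_u$ consists of nodes of $I$ earlier than $v$. Lemma 2(1) and 2(2) give $\mathbf y_u^T\mathbf y_v\le0$.

Suppose $\mathbf y_u^T\mathbf y_v<-\delta$. Then $u$ and $v$ are linked, so $\Gamma_j(u)\subseteq\Gamma_{j+1}(v)$, and the support of $\mathbf y_u$ lies in $B_{j+1}(v)$. Thus $\mathbf y_u$ is orthogonal to $\mathbf y'=\mathbf y(v,B_{j+1}(v))$. Bessel's inequality and Lemma 2(3) give
$$(\mathbf y_u^T\mathbf y_v)^2\le1-(\mathbf y_v^T\mathbf y')^2=e_j(v)\le\delta^2,$$
a contradiction. ∎

#### Step 5: From local selections to rank

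We use the following form of the GNS construction (Anderson et al., 2010, Section 5.2). Let $\tau$ be a linear functional on complex noncommutative polynomials in finitely many self-adjoint letters. Suppose that $\tau(1)=1$, $\tau(fg)=\tau(gf)$, $\tau(ff^*)\ge0$, and $|\tau(w)|\le C^{|w|}$ for all words $w$. Then $\tau$ is the joint law of bounded self-adjoint elements of a von Neumann algebra with a faithful normal tracial state.

**Lemma 6.** *Let $\theta\in(0,1)$, let $s\ge2$ be an integer with $(1-\theta)^s\le\theta$, and let $\delta=1/(2s)$. For each $i$, let $M_i$ be the Gram matrix of $N_i$ unit vectors having a $\delta$-good $k_i$-local selection of size $m_i$, where $k_i\to\infty$. Suppose there is $C\geq1$ with $\limsup_iN_i^{-1}\operatorname{tr}\overline{M_i}^{\,r}\le C^r$ for every $r$. Then*
$$\liminf_i\frac{\operatorname{rank}M_i-(1-2\theta)m_i}{N_i}\ge0 .$$

*Proof.* We often omit the index $i$. Let $\xi'_c=\xi_c\zeta_c$, where the $\zeta_c$ are independent Bernoulli variables of mean $1-\theta$, and let $\widetilde{\mathbb E}$ also average over them. Put $\Xi=\operatorname{diag}(\xi)$ and $\Xi'=\operatorname{diag}(\xi')$. For a polynomial $f$ in three letters $a,p,p'$ and all large $i$, define
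$$\tau_i(f)=N^{-1}\,\widetilde{\mathbb E}\operatorname{tr}f(M,\Xi,\Xi').$$
A word $w$ with $r$ occurrences of $a$ has $|\tau_i(w)|\le N^{-1}\operatorname{tr}\overline M^{\,r}$. Pass to a subsequence attaining the lower limit in the statement, along which $\operatorname{rank}M/N$ and every $\tau_i(w)$ converge. The limit $\tau$ is unital and tracial, and $|\tau(w)|\le C^{|w|}$.

*Positivity.* Let $f$ have real coefficients and degree at most $h$, where $h\ge1$. An entry of $f(M,\Xi,\Xi')$ has the form $Z=\sum_\pi\alpha_\pi z_\pi$, where each $z_\pi$ is a product of at most $h$ indicators. Moreover, $\Lambda=\sum_\pi|\alpha_\pi|$ is at most the corresponding entry of $F(\overline M)$, for a polynomial $F$ depending only on $f$.

Assume $\Lambda>0$. Let $t=\lfloor k/h\rfloor\geq2$, and draw $\pi_1,\dots,\pi_t$ independently with probabilities $|\alpha_\pi|/\Lambda$. The sum $\sum_j\operatorname{sign}(\alpha_{\pi_j})z_{\pi_j}$ involves at most $k$ indices, so its square has nonnegative $\widetilde{\mathbb E}$. Averaging over the draws gives
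$$0\le t+t(t-1)\,\widetilde{\mathbb E}Z^2/\Lambda^2 .$$
Thus $\widetilde{\mathbb E}Z^2\ge-\Lambda^2/(t-1)$. Summing over entries,
$$\tau_i(ff^*)\ge-\frac{\operatorname{tr}F(\overline M)^2}{N(t-1)}\longrightarrow0 .$$
So $\tau(ff^*)\ge0$. This extends to complex coefficients because $\tau$ is real on words and invariant under their reversal.

We may now regard $a,p,p'$ as operators. By faithfulness, $p$ and $p'$ are projections. They satisfy $\tau(p)=\lim m/N$ and $\tau(p')=(1-\theta)\tau(p)$.

*Rank.* The empirical eigenvalue distributions of $M$ converge in moments to the compactly supported law of $a$, and hence converge weakly. Thus $a\ge0$. Write $\operatorname{supp}$ for the support projection. Polar decomposition of $a^{1/2}p'$, followed by the portmanteau theorem on $(0,\infty)$, gives

$$\tau\big(\operatorname{supp}(p'ap')\big)=\tau\big(\operatorname{supp}(a^{1/2}p'a^{1/2})\big)\le\tau(\operatorname{supp}a)\le\lim\frac{\operatorname{rank}M}N.\tag{4}$$

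*Closed walks.* Put $b=p-pap$ and $b'=p'-p'ap'$. For a closed walk $\gamma=(c_0,\dots,c_r=c_0)$ with consecutive indices distinct, define
$$\operatorname{wt}(\gamma)=\Pr(\text{all indices of }\gamma\text{ are selected})\prod_{j=1}^r(-M_{c_{j-1}c_j}).$$
Whenever the probability is positive, each factor in the product lies in $[0,\delta]$. Since $M$ has unit diagonal,
$$\tau_i(b^r)=N^{-1}\sum_\gamma\operatorname{wt}(\gamma),\qquad\tau_i(b'^{\,r})=N^{-1}\sum_\gamma(1-\theta)^{\#\gamma}\operatorname{wt}(\gamma),$$
where $\#\gamma$ is the number of distinct indices of $\gamma$.

All moments of $b$ are therefore nonnegative, and $b\le1$. If $b$ had spectrum below $-1$, its high odd moments would be negative. Hence $\|b\|\le1$. As $b=pbp$, we get $\tau(b^r)\le\tau(p)\le1$ for all $r\ge1$. In particular, walks with $\#\gamma\ge s$ contribute at most $\theta\tau(p)$ to $\tau(b'^{\,r})$.

Now let $r>s^2$ and $\#\gamma<s$. Cut $\gamma$ at the first visit to each index, and erase loops within each piece. This leaves a closed walk $\hat\gamma$ with the same set of indices and with length between $2$ and $s^2$. Its steps are among those of $\gamma$, so $\operatorname{wt}(\gamma)\le\delta^{r-s^2}\operatorname{wt}(\hat\gamma)$. Each $\hat\gamma$ arises from at most $s^r$ walks. Therefore

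$$\tau(b'^{\,r})\le\theta\tau(p)+s^r\delta^{r-s^2}\sum_{j=2}^{s^2}\tau(b^j)\le\theta\tau(p)+2^{-r}s^2\delta^{-s^2}.\tag{5}$$

The projection $e=p'-\operatorname{supp}(p'ap')$ satisfies $b'e=e$, so $\tau(e)\le\tau(b'^{\,r})$ for even $r$. Letting $r\to\infty$ in (5) gives $\tau(e)\le\theta\tau(p)$. Hence $\tau(\operatorname{supp}(p'ap'))\ge(1-2\theta)\tau(p)$, and (4) completes the proof. ∎

#### Completing the proof

Suppose the lower bound fails for some $\varepsilon\in(0,1)$. Then there are graphs $G_i$, with girth tending to infinity, such that
$$\dim_-(G_i)+1<(1-\varepsilon)(n_i-\nu_i).$$
For each $G_i$, choose vectors satisfying (P) in dimension $\dim_-(G_i)+1$. Set $\eta=\theta=\varepsilon/6$, take $\delta$ from Lemma 6, and take $L$ from Lemma 5.

Lemmas 1 and 5 give $L$-sparse families with $N_i\le Ln_i\le2L(n_i-\nu_i)$ members. They carry $\delta$-good $k_i$-local selections with $k_i\to\infty$ and sizes
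$$m_i\ge(1-\eta)(n_i-\nu_i)-\eta n_i\ge(1-3\eta)(n_i-\nu_i).$$
By Lemma 4(2), their Gram matrices $M_i$ satisfy the moment assumption of Lemma 6 with $C=(16L^2)^4$. Consequently
$$\dim_-(G_i)+1\ge\operatorname{rank}M_i\ge(1-5\eta-o(1))(n_i-\nu_i),$$
which is a contradiction for large $i$. ∎

### Proof of Claim 1

Write $g=4l+3$ and $a=\pi/(l+1)$. For $\cos\phi\ne\cos a$,
$$f(\phi):=\sum_{j=1}^l\sin(ja)\cos(j\phi)=\frac{\sin a\,\big(1+\cos((l+1)\phi)\big)}{2(\cos\phi-\cos a)} .$$
This follows by multiplying through by the denominator and comparing coefficients of $\cos(j\phi)$.

Give node $t$ of one cycle the vector in $\mathbb R^{2l}$ with coordinates $\sqrt{\sin(ja)}\cos(2\pi jt/g)$ and $\sqrt{\sin(ja)}\sin(2\pi jt/g)$, for $1\le j\le l$. Nodes at cyclic distance $t\geq1$ have inner product $f(2\pi t/g)$. The numerator is positive there, because $2t(l+1)/g$ is never an odd integer. Since $2\pi/g<a<4\pi/g$, the inner product is positive for $t=1$ and negative for $2\le t\le(g-1)/2$.

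Place the $m=n/g$ cycles in orthogonal subspaces. Choose $\mathbf w_1,\dots,\mathbf w_m\in\mathbb R^m$ with pairwise negative inner products, and append $\eta\mathbf w_i$ to every vector of cycle $i$. For small $\eta>0$, this fits $G$ in dimension $(2l+1)m=n/2-n/(2g)$. Finally, $\nu(G)=m(g-1)/2$. ∎

### Proof of Theorem 2

Adding a node raises $\dim$ and $\dim_-$ by at most one. Indeed, give the new node a new basis vector, and give the old nodes a small coordinate of the required sign in that direction. Neither parameter can decrease, and $n-\nu$ changes by at most one.

Suppose a sequence of graphs has $o(n)$ cycles of each fixed length. Deleting one node from each short cycle and applying Theorem 1 shows that both parameters equal $n-\nu+o(n)$.

For part 1, the number of cycles of each fixed length is bounded in probability (Janson et al., 2000, Chapter 9). A regular graph has $\nu^*=n/2$. For every fixed $g$, the fractional matching described in Lemma 1 uses at most $n/g+o(n)$ odd cycles. Hence $\nu=n/2-o(n)$.

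For part 2, the expected number of cycles of length $j$ is at most $d^j\le n^{o(1)}$, so Markov's inequality applies. If $d\to\infty$, a union bound gives $\alpha(G)=o(n)$. The nodes missed by a maximum matching are independent, so again $\nu=n/2-o(n)$.

For part 3, fix $g\equiv3\pmod4$ with $g>\max(3,1/\gamma)$. If $d/n^{1/g}\to\infty$, then with high probability $G(n,d/n)$ contains disjoint $g$-cycles covering all but $o(n)$ nodes (Ruciński, 1992). Adding edges cannot increase $\dim_-$. Claim 1 therefore gives $\dim_-(G)\le n/2-n/(2g)+o(n)$. ∎

### Proof of Theorem 3

Take $g$ from Theorem 1 with error $\varepsilon/2$. By Erdős (1959), there is $c\in(0,1)$ such that, for all large $d$, some graph on $d+1$ nodes has girth at least $g$ and independence number at most $d^{1-c}$.

Choose $t=\lfloor\omega-d^{1-c}\rfloor$ of its nodes and delete all their edges. The resulting graph $H$ has girth at least $g$, with $\alpha(H)\le\omega$ and $\nu(H)\le(d+1-t)/2$. For large $d$, Theorem 1 gives
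$$\dim_-(H)\ge\Big(1-\frac\varepsilon2\Big)\frac{d+\omega-d^{1-c}}2-1\ge(1-\varepsilon)\frac{d+\omega}2 .$$

The complement of $H$ has maximum degree at most $d$ and clique number at most $\omega$. Fitting negative labels on its edges requires $\dim_-(H)$ dimensions.

To make this graph regular, take two copies, join each node of degree less than $d$ to its twin, and repeat. The new edges lie in no triangle. After at most $d$ rounds we obtain a $d$-regular graph with clique number at most $\omega$ that contains the complement of $H$. ∎
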